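# The Accuracy of Convex Free Energies over General Graphs Is Governed by Shallow Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex free energies can be minimized globally, but they are often less accurate than belief propagation (BP). We determine how much accuracy can be gained by fitting their regions and counting numbers to the graph. For Ising models in the uniqueness regime, on any graph of bounded degree, the region size needed for error ε per variable is governed by the density of the minors of depth Θ(log 1/ε). Up to logarithmic factors and the constant in the depth, it lies between this density and its square. Regions of size polylog(1/ε) therefore suffice on a subgraph-closed class exactly when the class has strongly sublinear separators. On regular graphs of logarithmic girth, matching BP takes regions of $n^{\Omega(1)}$ variables, however weak the couplings are. The upper bound rests on a new variable-ordering algorithm, which also shows that polynomial expansion implies polynomial strong coloring numbers.

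## 1 Introduction

Variational inference replaces the entropy of a graphical model by a combination of entropies of small sets of variables. The Bethe approximation, which underlies BP, is exact on trees and very accurate on weakly coupled graphs with long cycles, but it is generally not convex. Nonnegative combinations of conditional entropies give convex free energies (Heskes, 2006). They include the tree-reweighted (TRW) bounds (Wainwright et al., 2005), conditional entropy decompositions (Globerson & Jaakkola, 2007) and fractional coverings (Hazan et al., 2012).

Hazan and Shashua (2008) gave convergent message-passing algorithms for convex free energies and asked how the parameters should be tuned to a given graph. Their goal was the accuracy of BP with a convergence guarantee. They proposed a heuristic and left its theory open, and Meshi et al. (2009) pursued the same goal.

When the regions are the factors, the convex choices are known (Loh & Wibisono, 2014), and Cosson and Shah (2021) bound the error of TRW by a density parameter of the graph. Larger regions give guarantees on dense graphs (Risteski, 2016), and linear programs on balls converge under spatial mixing (Fawzi & Fawzi, 2025). These results do not say what the best convex free energy with regions of a given size can achieve on a given graph.

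In this paper we answer that question, up to a polynomial, for Ising models in the uniqueness regime. The deciding quantity is the density of the graphs obtained by contracting connected sets of small radius. If these are all sparse, a polynomial-time algorithm finds small regions that give exponentially small error. If one is dense, every convex free energy with small regions errs on a model whose couplings form a short path or a tree with three leaves.

The algorithm needs a graph-theoretic result of independent interest: strong coloring numbers are bounded by a fixed polynomial in the radius and the density of shallow minors. In the earlier bounds the exponent grows with the radius (Zhu, 2009; Grohe et al., 2018). Whether polynomial expansion forces polynomial coloring numbers is a question going back to Joret and Wood (see Esperet & Raymond, 2018). For weak coloring numbers the answer is negative (Grohe et al., 2018). For strong ones we prove that it is positive, and we know of no earlier proof.

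## 2 Terminology and Problem Setup

Let $G=(V,E)$ have $n$ vertices and at least one edge. A *model* is a distribution

$$p(x)=\frac{e^{\theta(x)}}{Z},\qquad \theta(x)=\sum_{ij\in E}\theta_{ij}x_ix_j+\sum_i\theta_ix_i,\qquad x\in\{\pm1\}^V .$$

Let $N(\theta)$ be the number of vertices incident to a nonzero coupling.

The *regions* are a family of subsets of $V$, closed under taking subsets and containing all vertices and edges. *Beliefs* $b=(b_R)$ are distributions on the regions that agree under marginalization. They define a linear functional $\mathbb E_b$ on sums of functions of regions. It is well defined because every monomial supported in a region has a single expected value.

**Definition:** A *convex free energy* is $F_\theta(b)=-\mathbb E_b\theta-H_\lambda(b)$, where

$$H_\lambda(b)=\sum_{i}\sum_{P\not\ni i}\lambda(i,P)\big(H(b_{P\cup\{i\}})-H(b_P)\big),\qquad \lambda\ge0,\qquad \sum_P\lambda(i,P)=1 . \tag{1}$$

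Its *width* is the largest size of a region $P\cup\{i\}$ with $\lambda(i,P)>0$. The regions and weights may depend on $G$ in any way, but not on $\theta$.

By the chain rule, every nonnegative combination of joint and conditional entropies is a sum of such terms. Collecting terms gives counting numbers, $H_\lambda=\sum_Rc_RH(b_R)$. The normalization in (1) says that $\sum_{R\ni i}c_R=1$, which is the admissibility condition of Hazan and Shashua. We call $\lambda$ *bounding* if $H_\lambda(p)\ge H(p)$ for every distribution $p$, as is the case for TRW.

The exact free energy has minimum $-\ln Z$ and attains it at the true marginals. We measure how far these two properties fail. With $F^*_\theta=\min_bF_\theta(b)$, put

$$\operatorname{err}(\theta)=\max\big\{|F_\theta^*+\ln Z|,\ |F_\theta(p)+\ln Z|\big\}.$$

The second term equals $|H_\lambda(p)-H(p)|$. For bounding $\lambda$ we have $F^*_\theta\le F_\theta(p)\le-\ln Z$, so $\operatorname{err}$ is just the error in $\ln Z$.

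Let $s^*(G,\beta,\varepsilon)$ be the least width of a convex free energy with $\operatorname{err}(\theta)\le\varepsilon N(\theta)$ for all models with $|\theta_{ij}|\le\beta$ and arbitrary fields.

A *depth-$r$ minor* of $G$ is a simple graph whose vertices are disjoint connected subgraphs of $G$ of radius at most $r$, called *branch sets*. Two of them may be adjacent only if an edge of $G$ joins them. The *density* of a graph is its number of edges divided by its number of vertices. We write $\nabla_r(G)$ for the largest density of a depth-$r$ minor (Nešetřil & Ossona de Mendez, 2012).

**Theorem 1** *Let $d\ge3$ and $\beta>0$ satisfy $(d-1)\tanh\beta<1$. There are $a,A>0$, depending only on $d$ and $\beta$, such that for every $G$ of maximum degree at most $d$ and every $\Lambda=\ln(1/\varepsilon)\ge1$,*

$$\frac{\nabla_{\lfloor a\Lambda\rfloor}(G)}{A\Lambda}\ \le\ s^*(G,\beta,\varepsilon)\ \le\ A\Lambda^2\,\nabla_{\lceil A\Lambda\rceil}(G)^2 .$$

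*The upper bound is attained by a bounding $\lambda$ that can be found in polynomial time.*

Sections 3 and 4 prove the upper bound. Section 5 proves the lower bound, which holds even if the beliefs are constrained to the exact marginal polytope.

## 3 A General Framework for Ordering the Variables

This section concerns graphs only, with no bound on the degrees. For $v\notin S$, let $\Pi_k(v,S)$ be the set of vertices of $S$ reachable from $v$ by a path of at most $k$ edges that meets $S$ only at its end. Directly from the definition,

$$\Pi_k(v,S\cup S')\subseteq\Pi_k(v,S)\cup\Pi_k(v,S'). \tag{2}$$

Given an order on $V$, let $P^k_v=\Pi_k(v,\{u:u<v\})$. The *strong coloring number* $\operatorname{scol}_k(G)$ is the minimum over orders of $1+\max_v|P_v^k|$ (Kierstead & Yang, 2003).

Our building block is a growing list of disjoint *clusters*, with union $S$. A vertex $v\notin S$ *sees* a cluster if that cluster meets $\Pi_k(v,S)$, and its *load* is the number of clusters it sees. The *height* of a cluster is the maximum load just before it was appended. Fix an integer $L\ge1$.

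**Algorithm 1 (Insertion of $x\notin S$)**

1. Append the cluster $\{x\}$.
2. While some load is at least $L$:

   (a) Choose a vertex $v$ of maximum load.

   (b) Take a witnessing path from $v$ to each of the $L$ most recent clusters that it sees.

   (c) Append the union of these paths, without their last vertices, as one cluster.

Absorbing short paths in this way comes from the closure lemma of Drange et al. (2016). Choosing the maximum load follows maximum cardinality search (Tarjan & Yannakakis, 1984).

Clusters of large height turn out to be rare, but they can occur. We move them to the front of the order by inserting them into a second list, and so on. Everything absorbed by a higher list is also fed back into the list below it.

Put $h_0=\lceil\log_2(32k^2L^2)\rceil$, and call a cluster *high* if its height is at least $h_0L$.

**Algorithm 2 (Layered Ordering)** *Start with empty lists numbered $0,1,2,\dots$, with unions $S_0,S_1,\dots$*

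1. While possible, choose $j$ and $x\notin S_j$ satisfying one of the following, and insert $x$ into list $j$:

   (a) $j=0$;

   (b) $x\in S_{j+1}$;

   (c) $j\ge1$ and $x$ lies in a high cluster of list $j-1$.

2. Let the *level* of $v$ be the largest $j$ with $v\in S_j$. Order the vertices by decreasing level. Order those of level $j$ by the position of their cluster in list $j$, breaking remaining ties arbitrarily.

**Theorem 2** *Let $k\ge1$ and $L=\lceil2\nabla_{k-1}(G)\rceil$. Algorithm 2 stops after at most $2n$ insertions, and its order shows that*

$$\operatorname{scol}_k(G)\le kL^2\big(7+2\log_2(kL)\big).$$

The proof is in the Appendix. There is no need to compute $\nabla_{k-1}$. One tries $L=1,\dots,n$, abandons any run that exceeds $2n$ insertions, and keeps the best order. This takes polynomial time.

## 4 Accurate Convex Free Energies from an Ordering

Number the vertices $1,\dots,n$ in a given order. Take as regions the subsets of the sets $\{j\}\cup P_j^{2k}$, and let

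$$H_\lambda(b)=\sum_j\Big(H\big(b_{\{j\}\cup P_j^{2k}}\big)-H\big(b_{P_j^{2k}}\big)\Big). \tag{3}$$

This is a conditional entropy decomposition in the sense of Globerson and Jaakkola (2007). It is bounding by the chain rule.

Assume that the degrees are at most $d$ and that $|\theta_{ij}|\le\beta$. Write $t=\tanh\beta$ and assume $\kappa=(d-1)t<1$. Give a self-avoiding path with $\ell\ge1$ edges the *weight* $4\beta t^{\ell-1}$. The paths from a fixed vertex with more than $q$ edges then have total weight at most

$$\rho_q=\frac{4\beta d\,\kappa^q}{1-\kappa}.$$

**Theorem 3** *Let $k\ge1$, $\alpha=\ln(1/\kappa)/\ln(d/\kappa)$ and $\varepsilon_k=16\beta d^3\kappa^{\alpha k}/(1-\kappa)$. For every order, the free energy (3) has $\operatorname{err}(\theta)\le\varepsilon_kN(\theta)$. Every minimizer $b$ satisfies*

$$\frac1n\sum_i|b_i(1)-p_i(1)|\le\sqrt{(1+\rho_0)\,\varepsilon_k/2}.$$

We use a standard form of correlation decay.

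**Lemma 1** *Let $j\notin S$. Replacing $x_S$ by $x'_S$ changes $\ln p(x_j\mid x_S)$ by at most the total weight of the self-avoiding paths that start at $j$, meet $S$ only at their end, and end where $x$ and $x'$ differ.*

**Proof:** By Weitz's construction (Weitz, 2006; see Zhang et al., 2011, for general two-state models), $p(x_j\mid x_S)$ is the root marginal on the tree of self-avoiding walks from $j$. A walk stops when it reaches $S$, where it is pinned according to $x_S$, or when it closes a cycle, where it is pinned to a value independent of $x_S$.

On a tree, a child with log-odds $z$ adds $2\operatorname{artanh}(\tanh\theta_e\tanh(z/2))$ to the log-odds of its parent. This function is $t$-Lipschitz and takes values in $[-2\beta,2\beta]$. Induction up the tree gives the bound for the log-odds at the root. A log-probability is 1-Lipschitz in the log-odds. □

**Proof of Theorem 3:** Let $\ell_j(x)=\ln p(x_j\mid x_1,\dots,x_{j-1})$. Define $\tilde\ell_j$ by resetting the earlier variables outside $P_j^k$ to $+1$, and put $g_j=\ell_j-\tilde\ell_j$. Lemma 1 gives $|g_j|\le\rho_k$. Also $g_j=0$ if $j$ has no nonzero coupling. Set

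$$f=\sum_jg_j=\theta-\ln Z-\sum_j\tilde\ell_j .$$

Each $e^{\tilde\ell_j}$ is a conditional distribution of $x_j$ given variables in $P_j^{2k}$. By Gibbs' inequality, the $j$th term of (3) is at most $-\mathbb E_b\tilde\ell_j$. Hence

$$-F_\theta(b)\le\ln Z+\mathbb E_bf . \tag{4}$$

A pointwise bound on $f$ is not enough, because $b$ need not come from a global distribution. We split $f$ into small terms that each live on one region.

Let $x^{(u)}$ be $x$ with the coordinates after $u$ reset to $+1$, and let $f_u(x)=f(x^{(u)})-f(x^{(u-1)})$. Since $f$ vanishes at the all-plus state, $f=\sum_uf_u$.

The function $f$ is a sum of functions of the sets $\{j\}\cup P^k_j$. So $f_u$ depends only on $u$ and on those $v<u$ that share such a set with $u$. If $j=u$, then $v\in P_u^k$. If $j>u$, joining the two witnessing paths at $j$ gives a walk from $u$ to $v$ of length at most $2k$ whose interior comes after $u$. In both cases $v\in P_u^{2k}$. Thus $f_u$ is a function of one region, and

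$$\mathbb E_bf\le\sum_u\|f_u\|_\infty\le\sum_j\sum_u\operatorname{osc}_u(g_j),$$

where $\operatorname{osc}_u$ is the largest change caused by flipping $x_u$.

Fix $j$ and let $q=\lceil\alpha k\rceil$. At most $d^{q+1}$ vertices lie within distance $q$ of $j$, and each contributes at most $2\rho_k$. By Lemma 1, applied to $\ell_j$ and to $\tilde\ell_j$, the other vertices contribute at most $2\rho_q$ in total. Since $d^{\alpha k}\kappa^k=\kappa^{\alpha k}$, we have $2d^{q+1}\rho_k+2\rho_q\le\varepsilon_k$. As $\lambda$ is bounding, (4) proves the first claim.

For the second, Lemma 1 with $S=\{u\}$ gives $\sum_u|\operatorname{Cov}(x_j,x_u)|\le\chi:=1+\rho_0$ for all fields. Let $b$ be a minimizer and let $\sigma_i$ be the sign of $\mathbb E_bx_i-\mathbb E_px_i$. Add $\delta\sigma_i$ to each field, with $\delta>0$, to get a model $\theta'$. By the first claim and Taylor's theorem,

$$\ln Z+\delta\sum_i\sigma_i\mathbb E_bx_i\le-F_{\theta'}(b)\le\ln Z+\delta\sum_i\sigma_i\mathbb E_px_i+\tfrac12\delta^2\chi n+\varepsilon_kn .$$

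Take $\delta=\sqrt{2\varepsilon_k/\chi}$ and use $\mathbb E_bx_i=2b_i(1)-1$. □

**Proof of the upper bound in Theorem 1:** Choose $k=O(\Lambda)$ with $\varepsilon_k\le\varepsilon$, and use the order from Theorem 2 at radius $2k$. Since $\frac12\le\nabla_{2k}\le d^{2k+2}$, we have $L\le4\nabla_{2k}$ and $\log(2kL)=O(k)$. The width is therefore $O(k^2\nabla_{2k}^2)$. □

## 5 A Lower Bound for All Convex Free Energies

Fix a convex free energy of width at most $s$ on an arbitrary graph. For a tree $T\subseteq G$, define its *mass*

$$m(T)=\sum_{R\cap T\ne\emptyset}c_R=\sum_{i\in T}\ \sum_{P\cap T=\emptyset}\lambda(i,P).$$

If the variables of $T$ all equal one fair bit and the others are constant, then $H_\lambda$ reports $m(T)$ bits. The correct value is 1.

Convexity divides the mass into nonnegative shares. Inside a dense minor, a small set $P$ cannot anticipate where the tree will go, so the share of an end of $T$ is decided locally. A path forces each end to carry half a bit. A tree with three ends then carries too much.

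We call a tree with exactly three leaves a *tripod*.

**Lemma 2** *Suppose $G$ has a depth-$r$ minor of density greater than $1200(r+1)s$. Then some path or tripod $T$ has $|m(T)-1|>1/10$, has at most $15r+9$ edges, and lies within ten branch sets.*

**Proof:** Suppose there is no such $T$. Pass to a subgraph $K$ of the minor with minimum degree $D>1200(r+1)s$. Fix a spanning tree of depth at most $r$ in each branch set $B_u$. For each edge $uv$ of $K$, fix an edge of $G$ between $B_u$ and $B_v$, and call its ends *ports*.

*Random trees.* Given an abstract tree $\tau$, draw a map $\varphi:\tau\to K$ as follows. The root goes to a vertex chosen with probability proportional to its degree. Each child goes, independently, to a uniform neighbor of the image of its parent. By reversibility, the law does not depend on the root, and its restriction to a subtree is the law defined by that subtree.

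Conditionally on $\varphi$ on a subtree, the image of any node outside it takes each value with probability at most $1/D$. In particular, $\varphi$ fails to be injective with probability at most $\binom{|\tau|}2/D$.

For a node $y$, let $T_y$ be the smallest subtree of the spanning tree of $B_{\varphi(y)}$ that contains its ports for the edges of $\tau$ at $y$. It has at most $1$, $2r+1$ or $3r+1$ vertices when $y$ has degree 1, 2 or 3. If $\varphi$ is injective, these pieces and the connecting edges form a tree $T$. It is a path if $\tau$ is a path, and a tripod if $\tau$ is a tripod.

*The share of an end.* An *arm* is a path $y_0y_1y_2y_3$ in $\tau$ such that $y_0$ is a leaf and $y_1,y_2$ have degree 2. Put

$$X=T_{y_0}\cup T_{y_1},\qquad X^+=X\cup T_{y_2},\qquad \mu=\sum_{i\in X}\ \sum_{P\cap X^+=\emptyset}\lambda(i,P).$$

Then $0\le\mu\le|X|\le2r+2$. Moreover $\mu$ depends only on $\varphi(y_0),\dots,\varphi(y_3)$, so its mean $\bar\mu$ is the same for every arm of every $\tau$.

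*Two ends.* Let $\tau$ be the path on four nodes, which is an arm in both directions. If $\varphi$ is injective, the two sets $X$ partition $T$, so $m(T)\le\mu+\mu'$. Hence

$$2\bar\mu\ge0.9\,(1-6/D). \tag{5}$$

*Three ends.* Let $\tau$ consist of three arms sharing only the node $y_3$. It has ten nodes, and $T$ has at most $9+6\cdot2r+3r$ edges.

For each arm, let $\nu$ be the total weight $\lambda(i,P)$ of the pairs for which $i\in X$ and $P$ meets $B_{\varphi(y)}$ for one of the seven nodes $y\notin\{y_0,y_1,y_2\}$. If $\varphi$ is injective, then $m(T)\ge\sum_{\text{arms}}(\mu-\nu)$. Here we have discarded the shares of the other vertices of $T$, which is allowed because $\lambda\ge0$.

The set $X$ is determined by $\varphi(y_0),\varphi(y_1),\varphi(y_2)$, and each $P$ meets at most $s-1$ branch sets. So $\mathbb E\nu\le7(2r+2)(s-1)/D$. Allowing for non-injective maps,

$$3\bar\mu\le1.1+\frac{42(r+1)(s-1)}D+\frac{45\cdot6(r+1)}D. \tag{6}$$

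Together, (5) and (6) give $1/4\le279(r+1)s/D$, contrary to the choice of $D$. □

Lemma 2 concerns infinitely strong couplings. We now show that the defect is already visible at weak coupling. For a tree $U\subseteq G$, let $p^U$ be the model with coupling $\beta$ on the edges of $U$ and all other parameters zero. Put

$$\Delta(U)=H_\lambda(p^U)-H(p^U).$$

The error of this model is at least $|\Delta(U)|$.

**Theorem 4** *There is an absolute constant $\beta_0>0$ with the following property. Suppose $0<\beta\le\beta_0$ and $G$ has a depth-$r$ minor of density greater than $1200(r+1)s$. Then some path or tripod $U$, with at most $15r+9$ edges and lying within ten branch sets, satisfies*

$$|\Delta(U)|>\beta^{40(r+1)}\,|V(U)| .$$

**Proof:** Let $T$ be a path or tripod. Below, $U$ ranges over its subtrees with at least one edge, and $\partial U$ is the set of leaves of $U$.

If $U$ is a path, let $\sigma_U=-1$ and let $\omega_U$ be the mutual information of its ends under $p^U$. If $U$ is a tripod with leaf variables $X_1,X_2,X_3$, let $\sigma_U=1$ and

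$$\omega_U=H(X_1,X_2,X_3)-3\ln2+\sum_{i<j}I(X_i;X_j).$$

For every $R\subseteq V$,

$$\mathbf 1[R\cap T\ne\emptyset]=|R\cap T|+\sum_U\sigma_U\,\mathbf 1[R\cap U=\partial U],$$

$$H(p^T_R)=|R|\ln2+\sum_U\sigma_U\omega_U\,\mathbf 1[R\cap U=\partial U].$$

To check these, note that $p^T$ and $p^U$ agree on $U$, because the fields vanish. Suppose first that $T$ is a tripod and that $R$ meets all three legs but misses the center. The contributing $U$ are then the tripod spanned by the three innermost vertices of $R$, its three leaf-to-leaf paths, and the $|R\cap T|-3$ paths between consecutive vertices of $R$ on a leg. Both identities follow, the second by the chain rule. In all other cases with $R\cap T\neq\emptyset$, only paths contribute. They form the edges of a tree on $R\cap T$ with respect to which $p^T_{R\cap T}$ is Markov, and the identities follow again.

Put $c'_R=c_R-\mathbf 1[R=V]$ and $a_U=\sum_{R\cap U=\partial U}c'_R$. Multiply the identities by $c'_R$ and sum over $R$. Since $\sum_{R\ni i}c'_R=0$ for every $i$,

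$$m(T)-1=\sum_U\sigma_Ua_U,\qquad \Delta(T)=\sum_U\sigma_U\omega_Ua_U . \tag{7}$$

The only subtree of $U$ containing all its leaves is $U$ itself. Inclusion–exclusion in the second formula therefore gives

$$\sigma_U\omega_Ua_U=\sum_{Y\subseteq\partial U}(-1)^{|Y|}\Delta(U-Y), \tag{8}$$

where $\Delta$ is zero on a single vertex and on the empty tree. The sum has at most eight terms.

We next bound $\omega_U$ from below, with $t=\tanh\beta$. For a path, Pinsker's inequality gives $\omega_U\ge t^{2|E(U)|}/2$.

For a tripod, let $x,y,z$ be $t$ raised to the three leg lengths. The leaves have density $1+u$ with respect to the uniform law, where

$$u=xyX_1X_2+xzX_1X_3+yzX_2X_3 .$$

Their entropy is $3\ln2-\mathbb E[u^2/2-u^3/6+\cdots]$, with the expectation under the uniform law. So $\omega_U$ is a fixed analytic function of $(x,y,z)$ near the origin. It is even in each variable and vanishes when any variable does. Since $\mathbb Eu^3=6x^2y^2z^2$, it equals $x^2y^2z^2$ times an analytic function with value 1 at the origin. We may thus fix $\beta_0\le1/16$ so that $\omega_U\ge t^{2|E(U)|}/2$ for tripods too.

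Now take $T$ from Lemma 2. It has at most $M=15r+10$ vertices, and hence at most $M^3$ subtrees. By (7) and (8),

$$\frac1{10}<16M^3\,t^{-(30r+18)}\max_{U\subseteq T}|\Delta(U)| .$$

We have $t\ge\beta/2$ and $M\le2^{r+4}$, so $160M^4\,2^{30r+18}\le2^{34r+42}\le\beta^{-(10r+22)}$. Hence $\max_U|\Delta(U)|>M\beta^{40(r+1)}$. □

**Proof of the lower bound in Theorem 1:** Let $\beta'=\min(\beta,\beta_0)$, $a=1/(80\ln(1/\beta'))$ and $r=\lfloor a\Lambda\rfloor$. If $r\ge1$, then $(\beta')^{40(r+1)}\ge\varepsilon$, so Theorem 4 gives $s^*\ge\nabla_r/(1200(r+1))$. If $r=0$, then $\nabla_0\le d/2$ and the bound holds for any $A\ge d$. □

## 6 Graph Classes and Comparison with BP

A class has *strongly sublinear separators* if, for some $\delta>0$, its $n$-vertex members have balanced separators of size $O(n^{1-\delta})$. For a subgraph-closed class, this is equivalent to *polynomial expansion*, meaning that $\nabla_r$ is bounded on the class by a polynomial in $r$ (Dvořák & Norin, 2016). Theorem 1 therefore gives a dichotomy.

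**Corollary 1** *Let $d,\beta$ be as in Theorem 1, and let $\mathcal C$ be a subgraph-closed class of maximum degree at most $d$. Then $\sup_{G\in\mathcal C}s^*(G,\beta,\varepsilon)$ is bounded by a polynomial in $\ln(1/\varepsilon)$ if and only if $\mathcal C$ has strongly sublinear separators.*

For example, planar graphs have $\operatorname{scol}_k\le5k+1$ (van den Heuvel et al., 2017). On planar graphs of bounded degree, Theorem 3 then gives width $O(\ln(1/\varepsilon))$, and so a convex program with $n\cdot\operatorname{poly}(1/\varepsilon)$ variables.

The graphs on which BP does best lie at the other extreme.

**Corollary 2** *Let $d\ge3$ and $0<\beta\le\beta_0$. There is a constant $C$ such that the following holds for every $s\ge2$, every $d$-regular graph of girth at least $C\ln s$, and every convex free energy of width at most $s$.*

1. *Some model with zero fields and coupling $\beta$ on the edges of a forest, and zero elsewhere, has $\operatorname{err}\ge ns^{-C}$. The Bethe free energy has error zero on this model.*
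2. *After adding a suitable uniform field $h\ge0$, every minimizer has a belief at total variation distance at least $s^{-C}$ from the true marginal. If $\lambda$ is bounding, the field can be chosen so that $\frac1n\sum_i|b_i(1)-p_i(1)|\ge s^{-C}$.*

**Proof:** Let $r=O(\ln s)$ be least with $D_0:=d(d-1)^r>4800(r+1)s$. We may assume that the girth exceeds $15r+10$.

We use the classical construction of dense minors from large girth (see Diestel, 2017, Section 7.2). Take a maximal set of vertices at mutual distance greater than $2r$, and partition $V$ into cells by breadth-first search from this set. Each cell has radius at most $2r$ and contains a ball of radius $r$. By the girth bound, each cell induces a tree, and two cells are joined by at most one edge. Contracting the cells gives a minor with $n'\ge n/d^{2r+1}$ vertices and degrees between $D_0$ and $d^{2r+2}$.

This minor has depth $2r$. To apply Theorem 4 at that depth, increase $r$ by a constant if necessary so that $D_0>4800(2r+1)s$, and take the girth to exceed $30r+10$.

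Apply Theorem 4, delete the at most ten cells used, and repeat. The density stays at least $D_0/4$ as long as at most $n'D_0/(4d^{2r+2})$ cells have been deleted. We thus find at least $n/(40d^{4r+3})$ disjoint trees, each with $|\Delta(U)|>\beta^{40(2r+1)}$. Keep at least half of them, all with the same sign of $\Delta$, and put coupling $\beta$ on their edges. The trees are independent, so their errors add:

$$|H_\lambda(p)-H(p)|\ge\eta n,\qquad\eta=s^{-O(1)}\le1 .$$

The Bethe free energy of this model is the exact free energy of the forest plus the mutual informations of the beliefs on the remaining edges. These extra terms are nonnegative. They vanish at $p$, because the girth forces each tree to be induced. This proves part 1.

For part 2, add a uniform field $h\ge0$ and let $\Gamma(h)=-F^*-\ln Z$. The couplings are nonnegative and $0\le H_\lambda(b)\le\sum_iH(b_i)$. Hence both $-F^*$ and $\ln Z$ lie between $\theta(\mathbf 1)$ and $\theta(\mathbf 1)+ne^{-2h}$, so $|\Gamma(h)|\le ne^{-2h}$. The function $\Gamma$ is a difference of Lipschitz convex functions. For almost every $h$, every minimizer satisfies

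$$\Gamma'(h)=2\sum_i\big(b_i(1)-p_i(1)\big).$$

Suppose $|\Gamma(0)|\ge\eta n/2$, as is always the case for bounding $\lambda$. Integrating over $0\le h\le\frac12\ln(4/\eta)$ gives a field at which the mean marginal error is at least $\eta/(4\ln(4/\eta))$.

Otherwise $F(p)-F^*\ge\eta n/2$ at $h=0$. If all beliefs of a minimizer are within total variation distance $\delta$ of the true marginals, the usual continuity bound for entropy gives $F(p)-F^*=O(ns\sqrt\delta)$. So $\delta=\Omega(\eta^2/s^2)$. Enlarging $C$ completes the proof. □

In the uniqueness regime, the contraction used in Lemma 1 gives the familiar bound $O(\kappa^{g/2})$ on the error of the BP marginals at girth $g$. For $g=\Omega(\log n)$ this is $n^{-\Omega(1)}$, with regions of size two. By Corollary 2, a convex free energy whose beliefs are equally accurate needs width $n^{\Omega(1)}$.

## 7 Summary and Discussion

We have characterized how well a convex free energy can be tuned to a graph of bounded degree. One well-chosen ordering, with all weights equal to one, is polynomially competitive with every choice of regions and counting numbers, after a polynomial change in $\varepsilon$ and up to logarithmic factors. On graphs with small separators, convexity costs little. On regular graphs of large girth, no tuning recovers the accuracy of BP with small regions, at any fixed temperature.

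The results have three limits. First, the two sides of Theorem 1 differ by a square and by a constant factor in the depth. Second, for weights that are not bounding we prove an error in the beliefs, but not in the estimate of $\ln Z$ alone. Third, the lower bound concerns entropies of the form (1) with weights chosen from the graph. It does not cover weights that depend on the potentials, or convex functions that are not combinations of entropies. A convex replacement for BP on graphs of large girth has to use such additional freedom.

## A Analysis of the Ordering Algorithms

We prove Theorem 2. Throughout, $L=\lceil2\nabla_{k-1}(G)\rceil$ and $w=kL$. Every cluster is connected, has radius at most $k-1$, and has at most $1+(k-1)L\le w$ vertices. Algorithm 1 terminates because $S$ grows at each step.

### A.1 A Single List

Between insertions all loads are below $L$. So clusters made in step 1 have height below $L$, and those made in step 2 have height at least $L$. The next lemma is in the spirit of the logarithmic bound of Bodlaender and Koster (2007) for maximum cardinality search on planar graphs.

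**Lemma 3** *After $a$ insertions into an initially empty list, $|S|\le2wa$, and the high clusters contain at most $a/(16w)$ vertices.*

**Proof:** Let $n_i$ be the number of clusters of height at least $iL$. We claim that $n_{i+1}\le n_i/2$ for all $i\ge0$.

Let $C$ have height $q\ge(i+1)L$. It was made in step 2 from a vertex $v$ that saw $q$ clusters, say $C_1,\dots,C_q$ in order of creation. By construction, $C$ is adjacent to the last $L$ of them.

Just before $C_j$ was created, $v$ was outside $S$. It already saw $C_1,\dots,C_{j-1}$ along the same paths, since $S$ was smaller then. So $C_j$ has height at least $j-1$. In particular, each of the last $L$ clusters has height at least $q-L\ge iL$.

The clusters of height at least $iL$ therefore form a depth-$(k-1)$ minor with at least $Ln_{i+1}$ edges, each edge being counted at its later end. Hence

$$Ln_{i+1}\le\nabla_{k-1}(G)\,n_i\le Ln_i/2,$$

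which proves the claim.

Since $n_0=a+n_1$, we get $n_0\le2a$ and $n_{h_0}\le2a/(32w^2)$. Multiplying by $w$ gives both bounds. □

### A.2 The Layered Ordering

*Termination.* At any moment between insertions, let $a_j$ be the number of insertions made so far into list $j$. A vertex is inserted into a given list at most once, and conditions (b) and (c) remain true once they hold. Thus $a_0\le n$, and for $j\ge1$ Lemma 3 gives

$$a_j\le\frac{a_{j-1}}{16w}+2w\,a_{j+1}.$$

With $y_j=(4w)^ja_j$, this reads

$$y_j\le\tfrac14y_{j-1}+\tfrac12y_{j+1}.$$

Only finitely many $y_j$ are nonzero, and a positive maximum cannot occur at any $j\ge1$. So $y_j\le y_0\le n$, and

$$\sum_ja_j\le n\sum_j(4w)^{-j}\le2n .$$

The algorithm therefore stops. At that point $V=S_0\supseteq S_1\supseteq\cdots$, these sets are eventually empty, and every high cluster of list $j$ lies in $S_{j+1}$.

*The size of $P_v^k$.* Let $v$ have level $j$. Let $C$ be its cluster in list $j$, and let $S'$ be the union of the earlier clusters of that list. The set of predecessors of $v$ is $S_{j+1}\cup S'\cup C'$ for some $C'\subseteq C\setminus\{v\}$. By (2),

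$$P_v^k\subseteq\Pi_k(v,S_{j+1})\cup\Pi_k(v,S')\cup C' .$$

The first set meets fewer than $L$ clusters of list $j+1$, because all final loads in that list are below $L$.

Since $v\notin S_{j+1}$, the cluster $C$ is not high. The load of $v$ just before $C$ was created is therefore below $h_0L$. So the second set meets fewer than $h_0L$ clusters of list $j$.

Altogether,

$$1+|P_v^k|\le(L-1)w+(h_0L-1)w+w\le(h_0+1)Lw\le kL^2\big(7+2\log_2(kL)\big).$$

This proves Theorem 2. □
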